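# M-CONVEX RESOURCE ALLOCATION PROBLEM WITH TRANSPORTATION-DISTANCE CONSTRAINT: A DICHOTOMY BY TROPICAL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract** Re-allocating a discrete resource under an $L_1$-distance constraint is known to be tractable for M-convex costs. That constraint charges the same amount for every move. In this paper, moves are charged by an integer metric on $n$ sites with values at most $\Delta$, and the total charge is bounded. We show that the complexity of the problem is governed by the off-diagonal tropical rank $\tau$ of the metric, which equals one in the $L_1$ case. For an integer-valued M-convex cost given by an oracle, the problem can be solved exactly in $n^{\mathrm{poly}(\tau,\Delta)}$ time, up to a factor polynomial in the bit length of the numbers. Conversely, on every such metric at least $2^\tau/(3\tau\Delta)-1$ oracle calls are necessary, even for a linear cost with a matroid constraint. This gives a dichotomy for all hereditary classes of connected networks with unit edge lengths: the problem is solvable in polynomial time if $\tau$ is bounded, and needs $2^{\Omega(n)}$ oracle calls otherwise. The algorithm rests on a proximity theorem whose radius is polynomial in $\tau$ and $\Delta$ and independent of $n$.

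**Keywords:** Discrete optimization, resource allocation problem, M-convex function, transportation distance, tropical rank, proximity theorem

## 1. Introduction

In a resource allocation problem, identical indivisible units are distributed among sites $E=\{1,\dots,n\}$ so that the total cost is as small as possible. A standard tractable model is the *submodular resource allocation problem*, which has a separable convex cost and a polymatroid constraint [10, 12]. It is a special case of M-convex function minimization [22].

Often the units already have an allocation $y$, and only a limited effort can be spent on moving them. Freund et al. [9] met this situation in bike sharing and bounded the $L_1$-distance from $y$. Minamikawa and Shioura [21] proved that the simple resource allocation problem with this constraint is a submodular resource allocation problem. They also showed that this reformulation fails for more general polymatroids. Shioura [23] nevertheless obtained polynomial-time algorithms for all M-convex costs, and related problems for pairs of bases were solved in [14, 18].

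The $L_1$-distance counts the moved units and ignores how far they travel. In this paper, we determine how the complexity changes when travel is taken into account. Let $n\ge 2$. By a *metric* we mean a function $c$ on $E\times E$ that satisfies the triangle inequality, with $c(i,i)=0$ and $c(i,j)\in\{1,\dots,\Delta\}$ for $i\ne j$. Symmetry is not required. The *transportation distance* from $y$ to $x$ is

$$W(x)=\min\Big\{\sum_{i\ne j}c(i,j)\xi_{ij}\ \Big|\ x-y=\sum_{i\ne j}\xi_{ij}(\chi_j-\chi_i),\ \xi\ge0\Big\},$$

where $\chi_i$ is the $i$-th unit vector. We study the following problem.

$$\begin{array}{lll}\text{(TRA)}&\text{Minimize}&f(x)\\&\text{subject to}&W(x)\le K,\\&&x\in\mathbb Z^E.\end{array}$$

Here $f:\mathbb Z^E\to\mathbb R\cup\{+\infty\}$ is an M-convex function given by an evaluation oracle, $f(y)$ is finite, and $K$ is a positive integer. If $c$ is the shortest-path metric of a connected graph $G$, then the constraint permits $K$ moves of single units along edges. The $L_1$-distance constraint is the case of the complete graph. For other graphs, the optimal value need not be convex in $K$. On the path $1,2,3$ with $y=\chi_1$ and costs $0,0,-2$ at $\chi_1,\chi_2,\chi_3$, the budgets $0,1,2$ give the values $0,0,-2$.

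Several results are known on related side constraints. Eisenbrand et al. [5] proved proximity bounds for matroid bases under a few linear equations with small coefficients. They have no objective function, and they observe that such bounds fail for bipartite matchings. Liu et al. [19] proved a proximity theorem for minimum-cost bases that avoid given group labels. Maggiar and Candogan [20] treat M-convex costs with linear constraints but allow a small violation. El Maalouly and Steiner [6] solve exact matching in graphs of bounded independence number. On the negative side, a matroid with one budget constraint [4] and exact matroid intersection [13] are intractable in the oracle model. Reaching a feasible configuration by a bounded number of moves along edges has been studied as solution discovery [7, 8]. To our knowledge, the tractable metrics for TRA have not been classified before.

Our classification uses one parameter. Let $\tau=\tau(c)$ be the largest $k$ for which there are disjoint $k$-element sets $S,T\subseteq E$ such that the minimum-cost bijection from $S$ to $T$ is unique. This is the tropical rank [3] of the matrix $c$, taken over square submatrices that avoid the diagonal. The complete graph has $\tau=1$. We prove the following results.

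* If $f$ is integer-valued and its finite values are at most $\Phi$ in absolute value, then TRA can be solved deterministically in $n^{\mathrm O((\tau\Delta)^{42})}\,\mathrm{poly}(\log K,\log\Phi)$ time (Theorem 3.3).
* For every metric, TRA needs at least $2^\tau/(3\tau\Delta)-1$ oracle calls. This holds for randomized algorithms, and already for submodular resource allocation with a linear cost (Theorem 4.1).
* For graphs we have $\Delta\le2\tau$, and $\tau$ has a simple combinatorial description. On a hereditary class of connected graphs, TRA with integer-valued $f$ is solvable in polynomial time if $\tau$ is bounded, and needs exponentially many oracle calls otherwise (Theorem 4.2).

The main work is a proximity theorem (Theorem 3.2). If a minimizer of the Lagrangian $f+\lambda W$ nearly exhausts the budget, then some optimal solution lies within distance polynomial in $\tau\Delta$ of it. We have not tried to optimize the exponent, and the algorithm is not meant to be practical.

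## 2. Review of M-convex Functions

Let $V$ be a finite set. For $z\in\mathbb R^V$ and $U\subseteq V$, we write $z(U)=\sum_{v\in U}z_v$, and $\chi_U$ is the characteristic vector of $U$. The positive and negative supports of $z$ are $\mathrm{supp}^+z$ and $\mathrm{supp}^-z$. The smallest box containing $z$ and $z'$ is denoted by $[z,z']$. A vector $p$ is identified with the linear function $z\mapsto p\cdot z$. For a vector $d$ with $d(V)=0$, we put $\|d\|=\|d\|_1/2$. Then

$$|d(U)|\le\|d\|\quad(U\subseteq V),\qquad |w\cdot d|\le\Delta\|d\|\quad(w\in[0,\Delta]^V).\tag{2.1}$$

A function $h:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}\,h$ is *M-convex* if, for all $z,z'\in\mathrm{dom}\,h$ and $v\in\mathrm{supp}^+(z-z')$, there is $v'\in\mathrm{supp}^-(z-z')$ with

$$h(z-\chi_v+\chi_{v'})+h(z'+\chi_v-\chi_{v'})\le h(z)+h(z').\tag{2.2}$$

The sum $z(V)$ is constant on $\mathrm{dom}\,h$. An *integral base polyhedron* is a set $\{z\mid z(U)\le\rho(U)\ (U\subseteq V),\ z(V)=\rho(V)\}$, where $\rho:2^V\to\mathbb Z\cup\{+\infty\}$ is submodular, $\rho(\emptyset)=0$, and $\rho(V)$ is finite. The indicator function of its integer points is M-convex. The minimum-cost flow function $W$ is also M-convex.

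We use the following standard facts. For (M1)–(M4), see [10] and [22, Chapters 4, 6, 8 and 9]. For (M5), see [15, 16].

**(M1)** M-convexity is preserved by integer translation, by the reflection $z\mapsto-z$, by positive multiples, by adding a separable convex function, and by restriction to an integer box that meets the domain. It is also preserved by splitting variables. That is, if $\varphi:V'\to V$ is surjective and $\varphi(z)_v=z(\varphi^{-1}(v))$, then $z\mapsto h(\varphi(z))$ is M-convex on $\mathbb Z^{V'}$.

**(M2)** Let $h$ be M-convex with finite domain. Its convex envelope $\bar h$ agrees with $h$ on $\mathbb Z^V$. For every $p\in\mathbb R^V$, the set $\arg\min(h-p)$ consists of the integer points of an integral base polytope, on which $\bar h-p$ is constant. These polytopes cover $\mathrm{dom}\,\bar h$.

**(M3)** A nonempty intersection of an integral base polyhedron with an integer box is an integral base polyhedron. The intersection of two integral base polyhedra is an integral polyhedron. The direction space of any face of a base polytope has the form

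$$L(\Pi)=\{d\in\mathbb R^V\mid d(X)=0\ (X\in\Pi)\}$$

for a partition $\Pi$ of $V$.

**(M4)** If $h_1,h_2$ are M-convex and $h_1+h_2$ attains a finite minimum, then there is $p\in\mathbb R^V$ with $\arg\min(h_1+h_2)=\arg\min(h_1-p)\cap\arg\min(h_2+p)$.

**(M5)** Let $h_1,h_2$ be integer-valued M-convex functions with finite domains, given by oracles together with a common point of the domains. Then $h_1+h_2$ can be minimized in time polynomial in $|V|$ and in the logarithms of the diameters of the domains and of the largest absolute finite value.

At a common point of two polyhedra, the direction space of the minimal face of their intersection is the intersection of the direction spaces of their minimal faces. The next lemma describes the spaces that arise in this way.

**Lemma 2.1.** *Let $\Pi,\Pi'$ be partitions of $V$, where $\Pi'$ has at most $r$ parts that are not singletons. Then $L(\Pi)\cap L(\Pi')$ is spanned by vectors with at most $2r$ nonzero components.*

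*Proof.* Form the bipartite multigraph on $\Pi$ and $\Pi'$ in which each $v\in V$ is an edge joining the two parts that contain it. The space $L(\Pi)\cap L(\Pi')$ is its cycle space, which is spanned by the alternating $\pm1$ vectors of simple cycles. A cycle does not visit a singleton part, so it has at most $2r$ edges. □

## 3. Structure and Algorithm of TRA

Every feasible solution satisfies $\|x-y\|_\infty\le K$. By (M1), we may therefore assume that $\mathrm{dom}\,f$ is finite.

### 3.1. Connection with minimization over a bipartite cone

Let $H$ be a bipartite graph on $V=I\cup J$, with edges directed from $I$ to $J$, and let $N(\cdot)$ denote neighborhoods in $H$. The cone

$$C(H)=\mathrm{cone}\{\chi_j-\chi_i\mid(i,j)\text{ is an edge of }H\}$$

is an integral base polyhedron, and its integer points are nonnegative integer combinations of the generators. If $q\in\mathbb R^V$ satisfies $q_i\le q_j$ on all edges, we call the spanning subgraph formed by the edges with $q_i=q_j$ a *facial subgraph*. The faces of $C(H)$ are the cones of the facial subgraphs. The linear span of $C(H)$ is $L(\Pi)$, where $\Pi$ is the partition into connected components. A component is *nontrivial* if it contains an edge.

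A matching is *uniquely restricted* [11] if no other matching covers exactly the same vertices. This property passes to submatchings. Let $\nu(H)$ be the largest size of such a matching.

Let $R$ be a nontrivial component, and let $S\subseteq R\cap I$ and $T\subseteq R\cap J$ be nonempty sets with

$$T=(R\cap J)\setminus N(S),\qquad S=(R\cap I)\setminus N(T).$$

We call $U=S\cup N(S)$ a *cut* of $H$. No edge leaves $U$, and each of $U$ and $R\setminus U$ contains an edge.

**Lemma 3.1.** *Suppose that $\nu(H)\le r$.*

(i) *Every facial subgraph $H'$ satisfies $\nu(H')\le r$ and has at most $r$ nontrivial components.*

(ii) *A vector $z$ lies in $C(H)$ if and only if $z\le0$ on $I$, $z\ge0$ on $J$, $z(R)=0$ for every component $R$, and $z(U)\ge0$ for every cut $U$.*

(iii) *For $F\subseteq V$, there are at most $r(|F|+1)^{2r}$ distinct sets $U\cap F$ with $U$ a cut.*

*Proof.* [Proof of (i)] Let $q$ define $H'$. The sum of $q_j-q_i$ over a matching depends only on the covered vertices. Hence a matching of $H$ that covers the same vertices as a matching of $H'$ lies in $H'$. This gives $\nu(H')\le\nu(H)$. One edge from each nontrivial component of $H'$ forms a uniquely restricted matching of $H'$, which gives the second claim.

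[Proof of (ii)] Necessity is clear. For sufficiency, by the supply-demand form of Hall's theorem, it is enough to show $z(S\cup N(S))\ge0$ for each nontrivial component $R$ and each nonempty $S\subseteq R\cap I$. Put $T=(R\cap J)\setminus N(S)$ and $S'=(R\cap I)\setminus N(T)$. Then $S'\supseteq S$ and $N(S')=N(S)$, so $z(S\cup N(S))\ge z(S'\cup N(S'))$. The set $S'\cup N(S')$ is either $R$ or a cut.

[Proof of (iii)] Fix $R$, and let $S,T$ define a cut in $R$. Choose a minimal set $T_0\subseteq T\cap F$ with $N(T_0)=N(T\cap F)$. Each vertex of $T_0$ has a neighbor that is adjacent to no other vertex of $T_0$. These pairs form an induced matching, so $|T_0|\le r$. Moreover,

$$T\cap F=\{j\in R\cap J\cap F\mid N(j)\subseteq N(T_0)\}.$$

Hence there are at most $(|F|+1)^r$ possibilities for $T\cap F$. The same holds for $S\cap F$, and there are at most $r$ choices of $R$. □

Any two allocations can be represented in one such cone, in a way that makes the transportation cost linear. This is where $\tau$ enters the upper bound.

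**Lemma 3.2.** *Let $x^\circ,x^*\in\mathrm{dom}\,f$. There are a bipartite graph $H$ on a set $V$ with $\nu(H)\le4\tau$, a surjection $\varphi:V\to E$, and $w\in\{0,\dots,\Delta\}^V$ such that, with $x(z)=y+\varphi(z)$,*

$$W(x(z))\le w\cdot z\qquad(z\in C(H)\cap\mathbb Z^V).\tag{3.1}$$

*Moreover, $x^\circ=x(z^\circ)$ and $x^*=x(z^*)$ for some $z^\circ,z^*\in C(H)\cap\mathbb Z^V$ that satisfy (3.1) with equality.*

*Proof.* Take an integral optimal flow $\xi$ for $W(x^\circ)$ and an integral optimal potential $\pi$. Thus $\pi_j-\pi_i\le c(i,j)$ for all $i,j$, with equality when $\xi_{ij}>0$. After a shift, we have $\pi\in\{0,\dots,\Delta\}^E$.

Let $H^\circ$ be the bipartite graph on two copies of $E$ whose edges are the pairs $(i,j)$ with $i\ne j$ and $\pi_j-\pi_i=c(i,j)$. Let $\varphi$ map both copies of $i$ to $i$, and give both the weight $\pi_i$. Construct $H^*$ from $x^*$ in the same way, and let $H$ be the disjoint union of $H^\circ$ and $H^*$. A representation of $z\in C(H)$ by the generators gives a flow from $y$ to $x(z)$ of cost $w\cdot z$. This proves (3.1), and the two optimal flows give $z^\circ$ and $z^*$.

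It remains to show $\nu(H^\circ)\le2\tau$; the proof for $H^*$ is the same. Regard a uniquely restricted matching of $H^\circ$ as a set of arcs on $E$. All in-degrees and out-degrees are at most one, and $\pi$ increases strictly along each arc. Hence the arcs form disjoint paths, and we can select at least half of them that are pairwise vertex-disjoint. Let $S$ and $T$ be the sets of their tails and heads. Every bijection from $S$ to $T$ costs at least $\pi(T)-\pi(S)$, with equality exactly when it is a matching of $H^\circ$. The optimal bijection is therefore unique, and $|S|\le\tau$. □

Suppose in addition that $x^\circ$ minimizes $f+\lambda W$ for some $\lambda\ge0$. Define

$$g(z)=\begin{cases}f(x(z))+\lambda\,w\cdot z&(z\in[z^\circ,z^*]),\\+\infty&(\text{otherwise}).\end{cases}\tag{3.2}$$

Then $g$ is M-convex by (M1), and $z^\circ$ minimizes $g$ over $C(H)$ by (3.1). We therefore study M-convex minimization over $C(H)$. The first step is that its minimizers can be moved by short steps.

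**Lemma 3.3.** *Let $\nu(H)\le r$, let $g$ be M-convex with finite domain, and let $z$ minimize $g$ over $C(H)$. Let $\ell\in\mathbb Z^V$, and suppose that $\ell\cdot z^*<\ell\cdot z$ for some $z^*\in C(H)\cap\mathrm{dom}\,g$. Then there are $\mu\ge0$ and a minimizer $z'$ of $g+\mu\ell$ over $C(H)$ with*

$$\ell\cdot z'<\ell\cdot z,\qquad\|z'-z\|\le r.$$

*If $g(z^*)=g(z)$, we can take $\mu=0$.*

*Proof.* Let $\mu$ be the minimum of $(g(u)-g(z))/(\ell\cdot z-\ell\cdot u)$ over all $u\in C(H)\cap\mathrm{dom}\,g$ with $\ell\cdot u<\ell\cdot z$, and let $u$ attain it. Both $z$ and $u$ minimize $g+\mu\ell$ over $C(H)$. By (M2) and (M4), the minimizers are the integer points of $B\cap C(H')$, where $B$ is an integral base polytope and $H'$ is a facial subgraph.

Let $Q$ be the intersection of $B\cap C(H')$ with the unit box $[z,z+\mathrm{sign}(u-z)]$. By (M3), $Q$ is an integral polytope. It has $z$ as a vertex and contains $z+\varepsilon(u-z)$ for small $\varepsilon>0$. Hence $z$ has an adjacent vertex $z'$ with $\ell\cdot z'<\ell\cdot z$. The $\{0,\pm1\}$-vector $z'-z$ spans a space $L(\Pi)\cap L(\Pi')$, where $\Pi'$ consists of the components of a facial subgraph of $H'$. By Lemmas 2.1 and 3.1 (i), it has at most $2r$ nonzero components. □

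We call the passage from $z$ to $z'$ a *pivot* on $\ell$. By translation, pivots are also available over $b+C(H)$ for integral $b$.

### 3.2. Proximity theorem

We now work in the following setting, in which $r$ and $\Delta$ are positive integers.

**(A)** The graph $H$ satisfies $\nu(H)\le r$, the function $g$ is M-convex with finite domain, and $w\in\{0,\dots,\Delta\}^V$. The point $z^\circ$ minimizes $g$ over $C(H)$, and $z^*\in C(H)\cap\mathrm{dom}\,g$ satisfies $|w\cdot(z^*-z^\circ)|\le r\Delta$.

If $z^*$ is far from $z^\circ$, we want to move it closer without changing its weight or increasing its cost. We first arrange that all cuts have large slack. We then find a fractional move of weight zero, and finally round it with an error smaller than the slack.

**Lemma 3.4.** *Assume* (A), *and let $k>0$. There are $b\in C(H)\cap\mathbb Z^V$, a spanning subgraph $H'$ with $\nu(H')\le r$, a real number $\lambda$, and a minimizer $z$ of $g+\lambda w$ over $b+C(H')$ such that*

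$$z^*\in b+C(H'),\qquad|w\cdot(z-z^*)|\le r\Delta,\qquad\|z-z^\circ\|\le(r+1)^4\Delta k,$$

*and*

$$(z^*-b)(U)+(z-b)(U)>k\quad\text{for every cut }U\text{ of }H'.\tag{3.3}$$

*Proof.* Start with $(b,H',\lambda,z)=(0,H,0,z^\circ)$. While some cut $U$ violates (3.3), perform a round consisting of the following three steps.

*Step 1.* Write $z^*-b$ as a nonnegative integer combination of the generators of $C(H')$. The edges entering $U$ carry $(z^*-b)(U)$ units in total. We transfer these units to $b$ one at a time, so that $z^*$ stays in $b+C(H')$.

For a unit on $(i,j)$, add to $H'$ a new isolated edge $(i',j')$. Let $\psi$ map $i'$ to $i$ and $j'$ to $j$ and fix all other vertices. Consider the function

$$\tilde g(u)=(g+\lambda w)(b+\psi(u)),\qquad u_{i'}\in\{-1,0\},\quad u_{j'}\in\{0,1\},$$

which is M-convex by (M1). The enlarged graph has $\nu\le r+1$, and $\psi$ maps its cone into $C(H')$. Hence $z-b$, extended by zeros, minimizes $\tilde g$ over that cone. The point $z^*$ gives a feasible vector with $u_{j'}=1$. One pivot on $-\chi_{j'}$ therefore yields a minimizer of $\tilde g$ among the feasible vectors with $u_{j'}=1$. Its image minimizes $g+\lambda w$ over $b+\chi_j-\chi_i+C(H')$ and is within distance $r+1$ of $z$. Replace $z$ by this image and $b$ by $b+\chi_j-\chi_i$.

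At the end of this step we have $(z^*-b)(U)=0$ and $(z-b)(U)\le(r+1)k$, and $z$ has moved by at most $(r+1)k$.

*Step 2.* Pivot on $\chi_U$ until $(z-b)(U)=0$. This takes at most $(r+1)k$ pivots. The point $z$ now minimizes $g+\lambda w+\mu\chi_U$ over $b+C(H')$ for some $\mu$. Delete from $H'$ the edges entering $U$. This replaces $C(H')$ by its face $\{u\mid u(U)=0\}$. Thus $z^*$ lies in the new set $b+C(H')$, and $z$ minimizes $g+\lambda w$ over it. In Steps 1 and 2 together, $z$ has moved by at most $(r+1)^2k$.

*Step 3.* While $|w\cdot(z-z^*)|>r\Delta$, pivot on $w$ or $-w$ according to the sign of $w\cdot(z-z^*)$, and update $\lambda$. Each pivot changes $w\cdot z$ by at least $1$ and at most $r\Delta$, so it cannot overshoot. By (2.1), at most $\Delta(r+1)^2k$ pivots occur.

A round moves $z$ by at most $(1+r\Delta)(r+1)^2k\le(r+1)^3\Delta k$. It replaces $H'$ by a facial subgraph with more nontrivial components. By Lemma 3.1 (i), the bound $\nu(H')\le r$ is maintained and there are at most $r$ rounds. □

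The next lemma approximates the direction toward a minimizer by exchanges that each involve only two parts of a given partition. Exchanges between sets of equal weight, combined through the integrality of matroid intersection, were used by Eisenbrand et al. [5]. Here the exchanges must also control the cost, and their sum must follow a prescribed direction.

**Lemma 3.5.** *Let $h$ be M-convex with finite domain, let $z$ minimize $h$, and let $z^*\in\mathrm{dom}\,h$ with $\delta=z-z^*\ne0$. Let $\Pi$ be a partition of $V$ into at most $t$ parts, and let $0<\eta\le1$ and $0<\theta\le\eta^2/(16t^2)$. Then there are vectors $d_{XY}\in\mathbb R^V$ $(X,Y\in\Pi)$ with the following properties.*

(i) *$d_{XY}(V)=0$, $\mathrm{supp}^-d_{XY}\subseteq X$, and $\mathrm{supp}^+d_{XY}\subseteq Y$.*

(ii) *$\|\sum d_{XY}-\theta\delta\|_1\le\eta\theta\|\delta\|$.*

(iii) *For all $\alpha_{XY}\in[0,1]$, the point $u=z^*+\sum\alpha_{XY}d_{XY}$ lies in $[z^*,z]$ and satisfies $\bar h(u)\le h(z^*)$.*

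*Proof.* Call an integer point $u\in[z^*,z]$ *stable* if it minimizes $h$ over $[z^*,u]$. Both $z$ and $z^*$ are stable. We first prove the following statement.

$(*)$ If $u$ is stable and $A\subseteq V$, then there is a stable $u'\in[z^*,u]$ that agrees with $z^*$ on $A$ and satisfies $\|u'-z^*\|\ge\|u-z^*\|-\sum_{v\in A}|u_v-z^*_v|$.

It suffices to move a given coordinate $v$ one unit toward $z^*$ by a single exchange that preserves stability. By reflection, assume $u_v>z^*_v$. Let $u''$ minimize $h$ over the box $\{x\in[z^*,u]\mid x_v\le u_v-1\}$. By (2.2), there is $v'\in\mathrm{supp}^-(u-u'')$ with

$$h(u-\chi_v+\chi_{v'})+h(u''+\chi_v-\chi_{v'})\le h(u)+h(u'').$$

The second term on the left is at least $h(u)$, since $u$ is stable. Thus $u-\chi_v+\chi_{v'}$ minimizes $h$ over the smaller box, and so it is stable. This proves $(*)$.

Let $\mathcal D$ be the set of vectors $d=u-z^*$ such that $u$ is stable and each of $\mathrm{supp}^-d$ and $\mathrm{supp}^+d$ lies in a single part of $\Pi$. It contains $0$. We claim that some convex combination of $\mathcal D$ is within $L_1$-distance $\eta\theta\|\delta\|$ of $\theta\delta$. Grouping its terms by pairs of parts then gives vectors $d_{XY}$ with (i) and (ii). Property (iii) also follows, because the point in (iii) is a convex combination of stable points.

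Suppose that the claim is false. By separation, there is $q\in[-1,1]^V$ with

$$q\cdot(\theta\delta-d)>\eta\theta\|\delta\|\qquad(d\in\mathcal D).\tag{3.4}$$

In particular, $q\cdot\delta>\eta\|\delta\|$. For real $a$, put

$$e(a)=\sum_{v:\ \delta_v>0,\ q_v\ge a+\eta/2}\delta_v\ -\sum_{v:\ \delta_v<0,\ q_v>a}|\delta_v|.$$

We have $\int_{\mathbb R}e(a)\,da=q\cdot\delta-\eta\|\delta\|/2>\eta\|\delta\|/2$, and $e(a)\le0$ for $|a|>1$. Hence $e(a)>\eta\|\delta\|/4$ for some $a$. Apply $(*)$ to $z$ and

$$A=\{v\mid\delta_v>0,\ q_v<a+\eta/2\}\cup\{v\mid\delta_v<0,\ q_v>a\}.$$

Since $\sum_{v\in A}|\delta_v|=\|\delta\|-e(a)$, we obtain a stable $u$ with $\|u-z^*\|\ge e(a)$.

Apply $(*)$ again to remove the positive components of $u-z^*$ outside the part of $\Pi$ with the largest positive mass. Then do the same for the negative components. Each application retains at least a $1/t$ fraction of the distance from $z^*$. The result is a vector $d\in\mathcal D$ with $\|d\|\ge\eta\|\delta\|/(4t^2)$, such that $q\ge a+\eta/2$ on $\mathrm{supp}^+d$ and $q\le a$ on $\mathrm{supp}^-d$. Therefore

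$$q\cdot d\ge\frac{\eta^2\|\delta\|}{8t^2}\ge2\theta\|\delta\|\ge q\cdot\theta\delta,$$

which contradicts (3.4). □

The sizes of these exchanges will be adjusted by the following lemma.

**Lemma 3.6.** *Consider a directed multigraph with at most $r$ nodes and $s$ arcs, loops allowed, and integer arc weights $a$ with $\|a\|_\infty\le\Delta$. Let $m\ge0$ be a flow whose positive excesses sum to at most $\beta$, with $|a\cdot m|\le\Delta\beta$. Then there is an integral circulation $m'$ with*

$$0\le m'\le m,\qquad a\cdot m'=0,\qquad\|m-m'\|_1\le2r^2\Delta(\beta+s).$$

*Proof.* Decompose $m$ into simple paths of total value at most $\beta$ and at most $s$ simple cycles, and discard the paths. This loses at most $(r-1)\beta$ in $L_1$-norm. The remaining circulation has weight at most $r\Delta\beta$ in absolute value.

While there are cycles $C,C'$ with positive coefficients and $a(C)>0>a(C')$, extract the largest possible multiple of $|a(C')|\chi_C+a(C)\chi_{C'}$. Each extraction exhausts a cycle. Also extract the cycles of weight zero. The remaining cycles have nonzero integer weights of one sign, so their coefficients sum to at most $r\Delta\beta$. Discarding them loses at most $r^2\Delta\beta$.

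We have extracted a nonnegative combination of at most $s$ integral circulations, each of weight zero and of $L_1$-norm at most $2r^2\Delta$. Rounding its coefficients down gives $m'$. □

The last lemma is a rounding procedure of randomized pipage type (cf. [2]), arranged so that the cost never increases.

**Lemma 3.7.** *Let $h$ be M-convex with finite domain, let $\Pi$ be a partition of $V$ into at most $t$ parts, and let $\mathcal U$ be a nonempty family of subsets of $V$. Suppose that $\tilde z\in\mathrm{dom}\,\bar h$ has at most $s$ non-integer components and that $\tilde z(X)\in\mathbb Z$ for all $X\in\Pi$. Then there is an integer point $z'\in[\lfloor\tilde z\rfloor,\lceil\tilde z\rceil]$ with $z'-\tilde z\in L(\Pi)$, $h(z')\le\bar h(\tilde z)$, and*

$$|(z'-\tilde z)(U)|\le t+2t\sqrt{2s\ln(4|\mathcal U|)}\qquad(U\in\mathcal U).$$

*Proof.* By (M2), $\tilde z$ lies in an integral base polytope $B$ on which $\bar h$ is affine. The affine space $\tilde z+L(\Pi)$ is an integral base polyhedron. By (M3),

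$$Q=B\cap[\lfloor\tilde z\rfloor,\lceil\tilde z\rceil]\cap(\tilde z+L(\Pi))$$

is an integral polytope, and its dimension is at most $s$.

Start a walk at $\tilde z$. Suppose that the minimal face of $Q$ containing the current point has dimension at least two. By Lemma 2.1, its direction space contains two independent vectors with at most $2t$ nonzero components each. Some nonzero combination of them leaves $\bar h$ unchanged. Move along this direction to one of the two ends of the chord of $Q$, with probabilities that make the expected displacement zero.

Each step lowers the dimension of the face, so there are at most $s$ steps. A step $d$ changes at most $4t$ components by at most one each, so $\|d\|\le2t$. By (2.1) and Azuma's inequality [1], the total change of the sum over a fixed $U$ exceeds $2t\sqrt{2s\ln(4|\mathcal U|)}$ in absolute value with probability at most $1/(2|\mathcal U|)$. Fix an outcome in which this happens for no $U\in\mathcal U$.

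The walk ends at a vertex or on an edge of $Q$. In the latter case, move to an end of the edge that minimizes $\bar h$. By Lemma 2.1, this last move $d$ satisfies $\|d\|\le t$. □

We can now prove proximity over the cone.

**Theorem 3.1.** *Assume* (A), *and put $P=4(r+1)(\Delta+1)$. There is $z'\in C(H)\cap\mathrm{dom}\,g$ with*

$$w\cdot z'=w\cdot z^*,\qquad g(z')\le g(z^*),\qquad\|z'-z^\circ\|\le P^{42}.$$

*Proof.* Replace $z^*$ by a point nearest to $z^\circ$ among the points of $C(H)\cap\mathrm{dom}\,g$ that satisfy the first two conditions. Then restrict $g$ to $[z^\circ,z^*]$. Assumption (A) still holds. Suppose that $D=\|z^*-z^\circ\|>P^{42}$. We find a point $z'\ne z^*$ in $C(H)\cap\mathrm{dom}\,g$ that satisfies the first two conditions. Such a point is nearer to $z^\circ$, which is a contradiction.

Note that $P\ge16$, and put

$$k=P^{-4}D,\qquad\eta=P^{-6},\qquad\theta=P^{-14},\qquad t=P/4,\qquad\beta=\eta\theta D.$$

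Take $b,H',\lambda,z$ from Lemma 3.4, and let $\delta=z-z^*$. Since $z\in[z^\circ,z^*]$ and $\|z-z^\circ\|\le D/2$, we have $D/2\le\|\delta\|\le D$. By (M4), there is $p\in\mathbb R^V$ such that $z$ minimizes $h=g+\lambda w-p$ over $\mathbb Z^V$ and

$$p\cdot z\le p\cdot u\qquad(u\in(b+C(H'))\cap\mathbb Z^V).\tag{3.5}$$

*A fractional move of weight zero.* Divide each nontrivial component of $H'$ into the level sets of $w$, and put all isolated vertices in one further part. The resulting partition $\Pi$ has at most $r(\Delta+1)+1\le t$ parts. Since $\theta=\eta^2/(16t^2)$, Lemma 3.5 gives vectors $d_{XY}$ whose sum $d$ satisfies $\|d-\theta\delta\|\le\beta/2$. They vanish on the isolated vertices, because $\delta$ does.

Form a directed multigraph whose nodes are the nontrivial components of $H'$. For each $d_{XY}\ne0$, draw an arc from the component containing $X$ to the component containing $Y$. Give it the flow $m_{XY}=\|d_{XY}\|$, and let its weight be the value of $w$ on $Y$ minus the value on $X$.

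The excess of $m$ at a component $R$ is $d(R)$, while $\delta(R)=0$. By (2.1), the positive excesses sum to at most $\beta/2$. The weight of $m$ is $w\cdot d$, and

$$|w\cdot d|\le\Delta\beta/2+\theta r\Delta\le\Delta\beta.$$

Take $m'$ from Lemma 3.6 with $s=t^2$, and put

$$\tilde z=z^*+\sum\frac{m'_{XY}}{m_{XY}}\,d_{XY}.$$

By Lemma 3.5 (iii), $\tilde z\in[z^*,z]$ and $\bar h(\tilde z)\le h(z^*)$. Since $m'$ is an integral circulation of weight zero, $\tilde z$ has an integer sum on each part of $\Pi$, and it has the same component sums and the same weight as $z^*$. Using $t^2\le\beta$, $P^2\ge64r^2\Delta$ and $P^2\beta=\theta k$, we obtain

$$\|\tilde z-z^*-\theta\delta\|\le\beta/2+2r^2\Delta(\beta+t^2)\le5r^2\Delta\beta\le\theta k/12.\tag{3.6}$$

*Rounding.* Let $F$ be the support of $\delta$, so that $|F|\le2D$. Outside $F$, the vector $\tilde z$ is integral. Let $\mathcal U$ consist of $U_+=\mathrm{supp}^+\delta$ and the sets $U\cap F$ for the cuts $U$ of $H'$. By Lemma 3.1 (iii),

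$$4|\mathcal U|\le4r(2D+1)^{2r}+4\le D^{P}.$$

Apply Lemma 3.7 with $s=2D$. We obtain an integer point $z'\in[z^*,z]$ with $h(z')\le h(z^*)$, which has the same component sums and the same weight as $z^*$. The rounding error on each member of $\mathcal U$ is at most

$$P/4+P^{3/2}\sqrt{D\ln D}\ \le\ \tfrac12P^2\sqrt{D\ln D}\ \le\ \tfrac12P^{-18}D=\theta k/2.$$

The second inequality holds because $D/\ln D\ge P^{42}/(42\ln P)\ge P^{40}$. Together with (3.6), this gives

$$|(z'-z^*-\theta\delta)(U)|<\theta k\quad\text{for }U=U_+\text{ and for every cut }U\text{ of }H'.\tag{3.7}$$

Since $\delta(U_+)=\|\delta\|>k$, it follows that $z'\ne z^*$.

*Feasibility and cost.* Consider also the reflected point $z''=z+z^*-z'$. For a cut $U$ of $H'$, put $\sigma^*=(z^*-b)(U)$ and $\sigma=(z-b)(U)$. These numbers are nonnegative, and their sum exceeds $k$ by (3.3). From (3.7) and $\theta\le1/2$, we obtain

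$$\begin{aligned}(z'-b)(U)&>(1-\theta)\sigma^*+\theta\sigma-\theta k\ge0,\\(z''-b)(U)&>(1-\theta)\sigma+\theta\sigma^*-\theta k\ge0.\end{aligned}$$

Both $z'$ and $z''$ lie in $[z^*,z]$, so $z'-b$ and $z''-b$ have the signs required in Lemma 3.1 (ii). Their component sums are zero. Hence $z',z''\in b+C(H')\subseteq C(H)$.

Applying (3.5) to $z''$ gives $p\cdot z'\le p\cdot z^*$. Adding $h(z')\le h(z^*)$ and using $w\cdot z'=w\cdot z^*$, we conclude that $g(z')\le g(z^*)$. □

We return to TRA and put $\kappa=(40\tau\Delta)^{42}$.

**Theorem 3.2.** *Let $\lambda\ge0$, and let $x^\circ$ be a minimizer of $f+\lambda W$ with $K-4\tau\Delta\le W(x^\circ)\le K$. Then TRA has an optimal solution $x$ with $\|x-x^\circ\|_1\le2\kappa$.*

*Proof.* Let $x^*$ be optimal. If $W(x^*)\le W(x^\circ)$, then the minimality of $x^\circ$ gives $f(x^\circ)\le f(x^*)$, so $x^\circ$ is optimal. Otherwise $0<W(x^*)-W(x^\circ)\le4\tau\Delta$. Lemma 3.2 and the function (3.2) then give an instance of (A) with $r=4\tau$, for which $P\le40\tau\Delta$.

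Let $z'$ be given by Theorem 3.1, and put $x=x(z')$. By (3.1), $W(x)\le w\cdot z'=W(x^*)\le K$. From $g(z')\le g(z^*)$ and $w\cdot z'=w\cdot z^*$, we get $f(x)\le f(x^*)$. Finally, $\|x-x^\circ\|\le\|z'-z^\circ\|\le\kappa$. □

### 3.3. Algorithm for TRA

To use Theorem 3.2, we need a Lagrangian minimizer that nearly exhausts the budget. The next lemma allows us to reach one by local steps.

**Lemma 3.8.** *Let $\lambda>0$, and let $x^\circ,x^*$ be minimizers of $f+\lambda W$ with $W(x^\circ)<W(x^*)$. Then there is a minimizer $x'$ with $\|x'-x^\circ\|\le4\tau$ and $W(x^\circ)<W(x')\le W(x^\circ)+4\tau\Delta$.*

*Proof.* Apply Lemma 3.2. Both $z^\circ$ and $z^*$ minimize the function (3.2) over $C(H)$. A pivot on $-w$ with $\mu=0$ gives a minimizer $z'$ with $\|z'-z^\circ\|\le4\tau$ and $w\cdot z'>w\cdot z^\circ$. For $x'=x(z')$, we have

$$g(z')\ge f(x')+\lambda W(x')\ge f(x^\circ)+\lambda W(x^\circ)=g(z').$$

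Thus $x'$ minimizes $f+\lambda W$ and $W(x')=w\cdot z'$. The upper bound on $W(x')$ follows from (2.1). □

Assume now that $f$ is integer-valued and that its finite values are at most $\Phi$ in absolute value. We restrict $f$ and $W$ to the box $\|x-y\|_\infty\le K$. The finite values of $W$ are then at most $\Gamma=nK\Delta$. In Algorithm 1, *storing* $x$ means setting $x^-:=x$ if $W(x)\le K$, and $x^+:=x$ otherwise.

**Algorithm 1 procedure** REALLOCATE

1. Find a minimizer $x^+$ of $f$. If $W(x^+)\le K$, return $x^+$.
2. Set $x^-:=y$, $\lambda_1:=0$, and $\lambda_2:=f(y)-f(x^+)$.
3. While $\lambda_2-\lambda_1\ge\Gamma^{-2}$, put $\lambda:=(\lambda_1+\lambda_2)/2$, find a minimizer $x$ of $f+\lambda W$, and store it. Set $\lambda_2:=\lambda$ if $W(x)\le K$, and $\lambda_1:=\lambda$ otherwise.
4. Set $\lambda:=(f(x^-)-f(x^+))/(W(x^+)-W(x^-))$. If $\lambda=0$, return $x^-$.
5. While $\|x^+-x^-\|_\infty\ge2$, put $u:=(x^-+x^+)/2$, find a global minimizer of $f+\lambda W$ that lies in $[\lfloor u\rfloor,\lceil u\rceil]$, and store it.
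6. While $W(x^-)<K-4\tau\Delta$, replace $x^-$ by a point $x'$ as in Lemma 3.8, applied to $x^-$ and $x^+$.
7. Return a best feasible solution $x$ with $\|x-x^-\|\le\kappa$.

**Theorem 3.3.** *If $f$ is integer-valued with finite values at most $\Phi$ in absolute value, then* **procedure** REALLOCATE *solves TRA in $n^{\mathrm O((\tau\Delta)^{42})}\,\mathrm{poly}(\log K,\log\Phi)$ time.*

*Proof.* Every subassignment of a uniquely optimal assignment is uniquely optimal. Hence $\tau$ can be computed in $n^{\mathrm O(\tau)}$ arithmetic steps by testing the sizes in increasing order. Each value of $W$ is obtained from a minimum-cost flow computation.

Throughout Step 3, $x^+$ minimizes $f+\lambda_1W$ and $x^-$ minimizes $f+\lambda_2W$. This holds initially, because $W(x)\ge1$ for $x\ne y$. There are $\mathrm O(\log(\Phi\Gamma))$ iterations, and (M5) applies to each after denominators are cleared.

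The breakpoints of the concave function $\lambda\mapsto\min(f+\lambda W)$ are rational numbers with denominators at most $\Gamma$. Distinct breakpoints therefore differ by at least $\Gamma^{-2}$. Since $W(x^-)<W(x^+)$, the final interval $[\lambda_1,\lambda_2]$ contains exactly one breakpoint, and both points are minimizers there. This breakpoint is the number computed in Step 4. If it is zero, then $x^-$ is a feasible minimizer of $f$.

Suppose that $\lambda>0$. By (M2) and (M4), the minimizers of $f+\lambda W$ are the integer points of an intersection of two integral base polytopes. This intersection contains the midpoint $u$ in Step 5. By (M3), it has an integer point in $[\lfloor u\rfloor,\lceil u\rceil]$. We find one by (M5), after adding to $f$ the $L_1$-distance from this box, which is separable convex. An iteration reduces $\|x^+-x^-\|_\infty$ to at most half its value, rounded up. Hence there are $\mathrm O(\log(2K))$ iterations.

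After Step 5, we have $K-W(x^-)<W(x^+)-W(x^-)\le n\Delta$. Step 6 thus has at most $n\Delta$ iterations. Each is done by enumerating $n^{\mathrm O(\tau)}$ points, and each keeps $W(x^-)\le K$. At the end, $x^-$ satisfies the assumptions of Theorem 3.2. Step 7 examines $n^{\mathrm O(\kappa)}$ points and returns an optimal solution. □

**Remark 3.1.** For the complete graph, an optimal solution for budget $K+1$ is obtained from one for budget $K$ by at most one exchange [23]. For a general metric and any real-valued M-convex $f$, it is obtained by at most $2\kappa$ exchanges.

To see this, let $x_K$ be optimal for budget $K$, and add $\varepsilon\|x-x_K\|_1$ to $f$. Then $x_K$ becomes the unique optimum for budget $K$. For small $\varepsilon>0$, no new optimum is created for budget $K+1$. If $x_K$ minimizes the new function, we are done. Otherwise, for some $\lambda>0$, the Lagrangian has a minimizer with $W\le K$ and a minimizer with $W>K$. By Lemma 3.8, it has a minimizer $x^\circ$ with $K+1-4\tau\Delta\le W(x^\circ)\le K$. Theorem 3.2 applies to $x^\circ$ for both budgets. □

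**Remark 3.2.** The dependence on $\Delta$ cannot be removed from Theorem 3.3 unless P = NP. A metric of the form $c(i,j)=a_i+a_j$ $(i\ne j)$ has $\tau=1$. Take $a_n=0$ and $y=(n-1)\chi_n$, and use a linear cost with the bounds $0\le x_i\le1$ for $i<n$. Then TRA is the knapsack problem. □

## 4. Lower Bound and Classification of Networks

We show that large $\tau$ forces high complexity on every metric. The proof hides one base in a paving matroid, a technique used in [4, 13, 17]. A uniquely optimal assignment supplies the family in which the base is hidden.

**Theorem 4.1.** *For every metric $c$, there are $y\in\{0,1\}^E$, a budget $K\le\tau\Delta$, and an integral vector $p$ with $\|p\|_\infty\le2\tau\Delta$ that have the following property. Suppose that a randomized algorithm solves TRA with probability at least $2/3$ whenever $f$ is the function $-p$ restricted to the bases of a matroid having $y$ as a base. Then it makes at least $2^\tau/(3\tau\Delta)-1$ oracle calls in the worst case. This remains true if it may also query the rank function.*

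*Proof.* Let $S=\{s_1,\dots,s_\tau\}$ and $T=\{t_1,\dots,t_\tau\}$ be disjoint sets for which $s_l\mapsto t_l$ is the unique optimal bijection. Every other bijection costs at least one more. Hence this bijection remains optimal if we multiply all costs by $\tau$ and then subtract one from the cost of each pair $(s_l,t_m)$ with $l\ne m$. By assignment duality, there is an integral $p$ with

$$p_{t_l}-p_{s_l}=\tau c(s_l,t_l),\qquad p_{t_m}-p_{s_l}<\tau c(s_l,t_m)\quad(l\ne m).\tag{4.1}$$

After a shift we have $p_{t_1}=0$, and (4.1) gives $|p_i|\le2\tau\Delta$ on $S\cup T$. Put $p_i=0$ elsewhere, and let $y=\chi_S$.

For a nonempty set $A\subseteq\{1,\dots,\tau\}$, let $Z_A$ be obtained from $S$ by replacing $s_l$ with $t_l$ for all $l\in A$. Put $c_A=\sum_{l\in A}c(s_l,t_l)$. Let $K$ be a most frequent value of $c_A$, and let $\mathcal F=\{Z_A\mid c_A=K\}$. Then

$$|\mathcal F|\ge(2^\tau-1)/(\tau\Delta)\ge2^{\tau-1}/(\tau\Delta).$$

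Let $Z$ be any $\tau$-element subset of $S\cup T$. By the triangle inequality, $W(\chi_Z)$ is the minimum cost of a bijection from $S\setminus Z$ to $Z\cap T$. By (4.1), we have $p(Z)-p(S)\le\tau W(\chi_Z)$. Equality holds exactly when $Z=S$ or $Z=Z_A$ for some $A$, and in the latter case $W(\chi_Z)=c_A$. Thus, among the sets $Z$ with $W(\chi_Z)\le K$, the maximizers of $p(Z)$ are precisely the members of $\mathcal F$.

Since all $c(s_l,t_l)$ are positive, no two members of $\mathcal F$ differ by a single exchange. For each $Z\in\mathcal F$, the $\tau$-element subsets of $S\cup T$ outside $\mathcal F\setminus\{Z\}$ are therefore the bases of a sparse paving matroid $M_Z$. Its rank function on $S\cup T$ equals $\tau-1$ on $\mathcal F\setminus\{Z\}$, and equals $\min(|X|,\tau)$ on every other set $X$. We add the remaining elements of $E$ as loops. The set $S$ is a base of $M_Z$, and $\chi_Z$ is the unique optimal solution for $M_Z$.

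A query of either kind reveals at most whether one particular member of $\mathcal F$ equals $Z$. A deterministic algorithm with $q$ queries is thus correct for at most $q+1$ choices of $Z$. Averaging over a uniformly random $Z$ shows that a randomized algorithm needs $q+1\ge2|\mathcal F|/3$. □

For a connected graph $G$ with at least two vertices, let $\tau(G)$ be the value of $\tau$ for its shortest-path metric. It can be read from the adjacency relation.

**Lemma 4.1.** *The number $\tau(G)$ is the largest $k$ for which there are $2k$ distinct vertices $s_1,\dots,s_k,t_1,\dots,t_k$ such that*

$$s_lt_l\text{ is an edge for every }l,\qquad s_lt_m\text{ is not an edge for }l<m.\tag{4.2}$$

*Moreover, the diameter of $G$ is at most $2\tau(G)$.*

*Proof.* Under (4.2), $s_l\mapsto t_l$ is the only bijection of cost $k$, and so $k\le\tau(G)$.

Conversely, let $s_l\mapsto u_l$ $(l=1,\dots,k)$ be a uniquely optimal bijection between disjoint sets. Let $t_l$ be the neighbor of $s_l$ on a shortest path to $u_l$. Suppose that $t_l=t_m$ or $t_l=s_m$ for some $l\ne m$. Then the two shortest paths meet, and exchanging $u_l$ and $u_m$ does not increase the cost. This contradicts uniqueness, so the $2k$ vertices $s_l,t_l$ are distinct.

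If $s_lt_{\sigma(l)}$ is an edge for all $l$, where $\sigma$ is a permutation, then $s_l\mapsto u_{\sigma(l)}$ is also optimal. Hence $\sigma$ is the identity. It follows that the digraph with an arc $l\to m$ for each edge $s_lt_m$ $(l\ne m)$ is acyclic, and a suitable renumbering gives (4.2).

Finally, on a shortest path $v_0,\dots,v_d$, the vertices $s_l=v_{2l-2}$ and $t_l=v_{2l-1}$ satisfy (4.2) with $k=\lceil d/2\rceil$. □

We call a class of connected graphs *hereditary* if it is closed under taking connected induced subgraphs.

**Theorem 4.2.** *Let $\mathcal G$ be a hereditary class of connected graphs. Consider TRA for the shortest-path metrics of graphs in $\mathcal G$, with integer-valued M-convex costs.*

(i) *If $\tau$ is bounded on $\mathcal G$, then TRA can be solved deterministically in time polynomial in $n$, $\log K$ and $\log\Phi$.*

(ii) *Otherwise, there are $\gamma>0$ and infinitely many graphs in $\mathcal G$ on which every randomized algorithm with success probability at least $2/3$ needs $2^{\gamma n}$ oracle calls. This holds already for a linear cost with a matroid constraint, with all numbers bounded by a polynomial in $n$.*

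*Proof.* Claim (i) follows from Theorem 3.3, since Lemma 4.1 allows us to take $\Delta\le2\tau$.

For (ii), suppose first that the diameters in $\mathcal G$ are unbounded. Shortest paths are induced, so $\mathcal G$ contains all paths. The path on $n$ vertices has $\tau=\lfloor n/2\rfloor$.

Suppose next that all diameters are at most $d$. For every $k$, some graph in $\mathcal G$ has vertices satisfying (4.2). Take these vertices together with shortest paths from $s_1$ to each of them. They induce a graph in $\mathcal G$ with $n\le2kd$ vertices and $\tau\ge k$.

In both cases, $\mathcal G$ contains infinitely many graphs with $\tau=\Omega(n)$. Since $\tau,\Delta\le n$, Theorem 4.1 gives the claim. □

**Remark 4.1.** Lemma 4.1 makes the classification easy to apply.

* Complete multipartite graphs have $\tau\le2$, whatever the number of parts.
* If the complement of $G$ contains no $K_{h,h}$, then $\tau(G)<2h$. This covers complete networks from which the links of any planar or bounded-degree graph have been removed.
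* If the vertices fall into $h$ classes of twins, then $\tau(G)\le h$, because $t_m$ distinguishes $s_l$ from $s_m$ for $l<m$.
* Small diameter does not suffice for tractability. The graph formed by $k$ triangles with one common vertex has diameter two and $\tau=k$. □

**Remark 4.2.** Theorems 3.3 and 4.1 hold for each metric separately, so they also classify other families. For a class of metrics with a common bound $\Delta$ that is closed under restriction, the dichotomy of Theorem 4.2 holds without change, because we may restrict a metric to $S\cup T$. For an arbitrary class of connected graphs, TRA with integer-valued $f$ is solvable in $2^{(\log n)^{\mathrm O(1)}}\mathrm{poly}(\log K,\log\Phi)$ time if and only if $\tau(G)\le(\log n)^{\mathrm O(1)}$ on the class.

We leave open whether $\tau$ can be removed from the exponent of $n$. Also, the lower bound uses a matroid oracle, so it does not settle the case of a separable convex cost without a polymatroid constraint on networks with large $\tau$. □
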